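# The spiked Wigner model with structured priors: a replica formula with polylogarithmic error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aubin, Loureiro, Maillard, Krzakala and Zdeborová expressed the mutual information of the spiked Wigner model with a structured prior as the minimum of an averaged denoising potential. Their formula holds up to $o(p)$ in dimension $p$, for bounded priors whose denoising free energy converges and concentrates. We show that if the potential is minimized before it is averaged, the error drops to $O(\log^4 p)$ on average over the noise level. The only assumption is a tail bound on the norm of the spike, so generative networks of any depth, with trained or random weights, are covered. We deduce the original theorem and a finite-size formula for the minimum mean-squared error. Examples show that the original formula can be off by order $\sqrt p$ on a whole interval of noise levels, and that our bound is optimal up to the power of the logarithm.

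## 1 Introduction

A structured prior, such as a generative network, makes the coordinates of a signal strongly dependent. Exact results for such priors therefore take the form of reductions, which express a difficult observation model through a simpler one. Theorem 1 of Aubin et al. [1] is of this kind: to leading order in the dimension, it reduces rank-one matrix estimation to denoising in white noise. We ask how accurate such a reduction can be when nothing is known about the structure of the prior.

**Spiked Wigner model.** A spike $v^\star\in\mathbb R^p$ is drawn from $P_v$, and one observes
$$Y=\frac1{\sqrt p}\,v^\star v^{\star\top}+\sqrt\Delta\,\xi .$$
Here $\xi=(G+G^\top)/\sqrt2$, and $G$ has independent standard Gaussian entries. We put $\lambda=1/\Delta$ and write $I(\lambda)=I(Y;v^\star)$ for the total, unnormalized mutual information. For priors with bounded coordinates, the other conventions for the diagonal used in [1] change $I$ by $O(1)$.

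**Denoising model.** One observes $\sqrt h\,v^\star+\eta$ with $\eta\sim\mathcal N(0,\mathrm I_p)$. The partition function is
$$\mathcal Z(h)=\int\exp\Big(h\,v\cdot v^\star+\sqrt h\,v\cdot\eta-\frac h2|v|^2\Big)\,dP_v(v).$$
Throughout, the same pair $(v^\star,\eta)$ is used for every $h\ge0$.

### 1.1 Priors under consideration

We assume only that, for some $\rho>0$,
$$\mathbb E\exp\big(|v^\star|/\sqrt{\rho p}\big)\le3. \tag{1}$$
The parameter $\rho$ may depend on $p$, and it enters our main bound only through its logarithm.

Condition (1) holds for any generator whose last activation is bounded. It also holds for $v=g(z)$ with $z\sim\mathcal N(0,\mathrm I_k)$ and $g$ any $\Lambda$-Lipschitz map, taking $\rho p=C(|g(0)|^2+\Lambda^2k)$. This covers linear and ReLU networks with arbitrary fixed weights. The latent dimension $k$ need not be proportional to $p$.

### 1.2 Summary of the results

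For separable priors, the limit of $I/p$ was established in [2, 3, 4]. El Alaoui and Krzakala [5] gave a short proof, which [1] adapts to structured priors. For bounded i.i.d. priors and suitable noise levels, El Alaoui, Krzakala and Jordan [6] also found the constant-order term of $I$. In that setting their result is more precise than ours, but its cavity proof uses independence.

For dependent coordinates, later work has mainly enlarged the class of observation models. Luneau and Macris [7] treat tensors with generative priors. Chen, Mourrat and Xia [8] treat general finite-rank tensors under convergence and concentration hypotheses; see also [9, 10]. The closest finite-size result we know is due to Reeves [11]. He bounds the error through the variance of the free energy, and obtains $O(p^{4/5})$ for $I$ when the coordinates are independent.

We obtain two results.

**(i) A formula with polylogarithmic error for general priors.** Exchanging the minimum and the expectation in the formula of [1] gives $I$ up to $O(\log^4p)$, on average over $\lambda$. One of the two inequalities holds at every $\lambda$. We need no bound on the coordinates, no convergence and no concentration.

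**(ii) Near-optimality.** Without the exchange, the error can be of order $\sqrt p$ on an interval of noise levels, even under the hypotheses of [1]. With the exchange, the averaged error can still be of order $\log p$, and the average over $\lambda$ cannot be dropped.

The proof is a Guerra interpolation [12] in which the order parameter depends on the spike and on the noise. This dependence breaks the Nishimori identity, and the main work is to control the overlaps despite it. Two steps follow known patterns. Lemma B.5 is a sample-by-sample analogue of the Jacobian bound in the adaptive interpolation of Barbier and Macris [13]. Lemmas B.6 and B.7 use the classical idea of deriving thermal concentration from convexity by averaging over a parameter [14].

## 2 Information-theoretic analysis

### 2.1 Mutual information and minimum mean-squared error

For $q\ge0$, define the random potential
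$$\mathcal I(\lambda,q)=\frac{\lambda\,\mathbb E|v^\star|^4}{4p}+\frac{\lambda pq^2}4-\log\mathcal Z(\lambda q).$$
Its expectation is
$$\mathbb E\,\mathcal I(\lambda,q)=\frac p{4\Delta}\,\mathbb E\Big(\frac{|v^\star|^2}p-q\Big)^2+I\big(v^\star;\,v^\star+\sqrt{\Delta/q}\;\eta\big),$$
which is $p$ times the finite-size replica-symmetric potential of [1]. We set
$$I_{\rm RS}(\lambda)=\min_{q\ge0}\mathbb E\,\mathcal I(\lambda,q),\qquad I_{\rm Q}(\lambda)=\mathbb E\min_{q\ge0}\mathcal I(\lambda,q),$$
and call $I_{\rm Q}$ the quenched formula. Both quantities involve only the denoising model.

**Theorem 1 (Mutual information).** *There is a universal constant $C$ with the following property. Let $p\ge1$ and $\lambda_0>0$, let $P_v$ satisfy (1), and put $\ell=\log(2+p+\lambda_0\rho^2)$. Then*
$$\frac1{\lambda_0}\int_0^{\lambda_0}\big|I(\lambda)-I_{\rm Q}(\lambda)\big|\,d\lambda\le C\ell^4. \tag{2}$$
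*Moreover, $I(\lambda)\ge I_{\rm Q}(\lambda)-C\ell^3$ for every $\lambda\in(0,\lambda_0]$.*

The proof is in Appendix B. The error per variable is $O(\log^4p/p)$, even if $\rho$ and $\lambda_0$ grow polynomially in $p$. By Markov's inequality, $|I-I_{\rm Q}|\le C\ell^4/\varepsilon$ outside a fraction $\varepsilon$ of $(0,\lambda_0]$.

For a statement at every noise level, introduce
$$F=\frac{\lambda\,\mathbb E|v^\star|^4}{4p}-I,\qquad F_{\rm Q}=\frac{\lambda\,\mathbb E|v^\star|^4}{4p}-I_{\rm Q}=\mathbb E\max_{h\ge0}\Big[\log\mathcal Z(h)-\frac{ph^2}{4\lambda}\Big].$$
Here $F$ is the Kullback–Leibler divergence of the law of $Y$ from that of pure noise.

**Corollary 2 (Every noise level).** *For $0<\lambda\le\lambda_0$ and $0<\varepsilon\le1$,*
$$F(\lambda)-C\ell^3\le F_{\rm Q}(\lambda)\le F\big((1+\varepsilon)\lambda\big)+C\ell^4/\varepsilon .$$
*In particular, $|I(\lambda)-I_{\rm Q}(\lambda)|=O(\sqrt p\log^2p)$ for fixed $\rho$ and $\lambda$.*

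This contains Theorem 1 of [1], whose hypotheses serve to show that $I_{\rm Q}/p$ converges to the replica-symmetric value (Appendix C.2).

Next, let $\mathrm{MMSE}(\lambda)=p^{-2}\,\mathbb E\|v^\star v^{\star\top}-\mathbb E[v^\star v^{\star\top}\mid Y]\|_F^2$. Let $\hat q(\lambda)$ be the largest minimizer of the random function $\mathcal I(\lambda,\cdot)$.

**Corollary 3 (Mean-squared error).** *Fix $\rho$ and $0<\lambda_1<\lambda_0$. Uniformly over priors satisfying (1),*
$$\int_{\lambda_1}^{\lambda_0}\Big|\mathrm{MMSE}(\lambda)-\mathbb E\Big[\frac{|v^\star|^4}{p^2}-\hat q(\lambda)^2\Big]\Big|\,d\lambda=O\Big(\frac{\log^2p}{\sqrt p}\Big).$$

### 2.2 Examples

As in [1], evaluating the denoising term is a separate problem. For a linear generator with Gaussian latent variables we have $P_v=\mathcal N(0,\Sigma)$. With $w=\sqrt h\,v^\star+\eta$, the term is then explicit:
$$\log\mathcal Z(h)=-\tfrac12\log\det(\mathrm I_p+h\Sigma)+\tfrac h2\,w^\top\Sigma(\mathrm I_p+h\Sigma)^{-1}w .$$

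The next two examples mark the limits of Theorem 1.

**Proposition 4.** *There are constants $c,C>0$ such that the following hold for all large $p$.*

*(a) Let $P_v=(1-p^{-1/2})\,\mathrm{Unif}\{\pm1\}^p+p^{-1/2}\delta_{(1,\dots,1)}$. This prior satisfies the hypotheses of [1], and*
$$I_{\rm RS}(\lambda)-I(\lambda)\ge\lambda\sqrt p/4-1\qquad\text{for all }\lambda\le1/4 .$$

*(b) Let $P_v=\mathrm{Unif}\{\pm1\}^p$. Then $I-I_{\rm Q}\ge c/(\Delta-1)-C$ whenever $p^{-1/6}\le\Delta-1\le1$. Consequently,*
$$\int_0^1|I-I_{\rm Q}|\,d\lambda\ge c\log p,\qquad\sup_{\lambda\le1}|I-I_{\rm Q}|\ge cp^{1/6}.$$

The best exponent of $\ell$ in (2) therefore lies between 1 and 4. We do not determine it.

# Appendix

## A Definitions and notation

**Rescaling.** Put $x=(\lambda_0/p)^{1/4}v$, with law $P$, and $t=\lambda/\lambda_0\in(0,1]$. For $s\in[0,1]$ and $b\ge0$, consider the observations
$$Y_s=\sqrt{s/2}\;x^\star x^{\star\top}+G,\qquad w_b=bx^\star+\eta .$$
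Their density with respect to the law of the noise $\omega=(G,\eta)$ is
$$\mathcal L_{s,b}(Y,w)=\int\exp\Big(\sqrt{s/2}\;x^\top Yx-\frac s4|x|^4+b\,x\cdot w-\frac{b^2}2|x|^2\Big)\,dP(x).$$
Let $U(s,b)=\log\mathcal L_{s,b}(Y_s,w_b)$. The symmetric part of $Y_t$ is a multiple of the original observation, and its antisymmetric part is independent noise. Hence, as functions of $t$,
$$F(t)=\mathbb E\,U(t,0),\qquad F_{\rm Q}(t)=\mathbb E\max_{b\ge0}\Big[U(0,b)-\frac{b^4}{4t}\Big].$$

**Gibbs averages.** Let $\nu_b$ be the posterior given $(Y_s,w_b)$, with mean $m_b$ and covariance $\Sigma_b$. The dependence on $s$ is implicit. Under $\langle\cdot\rangle_b$, the replicas $x^1,x^2$ are independent with law $\nu_b$. Under $\langle\cdot\rangle_{b_1,b_2}$, they are independent with laws $\nu_{b_1}$ and $\nu_{b_2}$. We write
$$R_\star=x^1\cdot x^\star,\qquad R_{12}=x^1\cdot x^2 .$$
The Nishimori identity is Bayes' rule: for deterministic $(s,b)$, the vectors $x^\star,x^1,x^2$ are i.i.d. given the observations. We use it only at deterministic parameters.

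**Constants.** Until Section B.7, assume that $|x|^2\le n$ on the support of $P$, where $n\ge\max(4p,n_0)$. Set
$$L=K\log n,\qquad A=30L^2,\qquad r_0=n^{-6},\qquad\Xi=n+|\omega| .$$
The letter $C$ denotes universal constants that do not depend on $K$. A quantity is *negligible* if it is at most $n^Ce^{-L}$.

We fix the universal constant $K\ge1$ so large that the finitely many negligible terms below are at most 1. We then take $n_0$ large, so that in particular $A\le n$. Since $\mathbb E|\omega|\le n/2$, Gaussian concentration shows that $\mathbb E[\Xi^C\mathbf 1\{|\omega|>n\}]$ is negligible.

## B Proof of the mutual information formula

### B.1 Guerra interpolation with a random order parameter

For $s\in[0,1]$ and $r\in[r_0,1]$, define on $b>0$
$$\Phi(b)=U(s,b)-\frac{b^4}{4r}+A\log b,\qquad\pi_r(b)=\frac{e^{\Phi(b)/L}}{\int_0^\infty e^{\Phi(c)/L}\,dc},\qquad q=q(b)=\frac{b^2}r .$$
The logarithmic term keeps $b$ away from zero. We write $\pi_r[\cdot]$ for integration against $\pi_r$. The set of near-maximizers is
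$$\mathcal N_r=\{b:\Phi(b)\ge\max\Phi-L^2\}.$$

We first record some crude bounds. Since $|\partial_bU|\le\sqrt n|\eta|+3nb$, we have $\Phi'\le-b^3/2$ on $[\Xi,\infty)$ and $\Phi'\ge-\Xi^C$ on $(0,\Xi+1]$. Both bounds also hold without the term $A\log b$. They give
$$\Xi^{-C}\le\int_0^\infty e^{(\Phi-\max\Phi)/L}\,db\le\Xi^C,$$
and then
$$\mathcal N_r\subset(0,\Xi+1],\quad\pi_r\le\Xi^C,\quad\Xi^{-C}\le\pi_r[b^4]\le\Xi^C,\quad\pi_r\big[(1+b^4)\mathbf 1_{b\notin\mathcal N_r}\big]\le\Xi^Ce^{-L}. \tag{3}$$

With $q_i=q(b_i)$, put
$$\mathcal E(b)=\big\langle(R_{12}-q)^2\big\rangle_b,\qquad\mathcal E(b_1,b_2)=\big\langle(R_{12}-\sqrt{q_1q_2})^2\big\rangle_{b_1,b_2}.$$

**Proposition B.1 (Sum rule).** *For $t\in[r_0,1]$,*
$$F(t)-F_{\rm Q}(t)=\int_0^{t-r_0}\mathcal D(s,t-s)\,ds+O(L^3),$$
*where*
$$\mathcal D(s,r)=\mathbb E\Big\{\frac12\pi_r\big[\langle(R_\star-q)^2\rangle_b\big]-\frac{L-1}{4L}\pi_r[\mathcal E(b)]-\frac1{4L}\pi_r^{\otimes2}[\mathcal E(b_1,b_2)]-\frac1{4L}\mathrm{Var}_{\pi_r}(q)\Big\}. \tag{4}$$
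*For $t\le r_0$, both $F(t)$ and $F_{\rm Q}(t)$ lie in $[0,C]$.*

*Proof.* Define
$$\mathcal G(s,r)=L\,\mathbb E\log\int_0^\infty\exp\Big\{\frac1L\Big[U(s,\sqrt r\,y)-\frac{ry^4}4+A\log y\Big]\Big\}\,dy .$$

*Endpoints.* Substitute $b=\sqrt r\,y$. The crude bounds give $\mathcal G=\mathbb E\max\Phi+O(L^3)$. Removing $A\log b$ changes the maximum by at most $CA\log\Xi$: the maximizers are at most $\Xi$, and moving one to the right by $\Xi^{-C}$ costs at most 1. Therefore
$$\mathcal G(s,r)=\mathbb E\max_{b\ge0}\Big[U(s,b)-\frac{b^4}{4r}\Big]+O(L^3).$$
In particular $\mathcal G(0,t)=F_{\rm Q}(t)+O(L^3)$. For $r\le r_0$,
$$0\le\max_b\Big[U(s,b)-\frac{b^4}{4r}\Big]-U(s,0)\le\max_b\Big[b\sqrt n|\eta|+nb^2-\frac{n^6b^4}4\Big]\le C+C\Big(\frac{|\eta|}n\Big)^{4/3}.$$
The I-MMSE relation [15] gives $0\le F'\le n^2/4$. Hence $\mathcal G(t-r_0,r_0)=F(t)+O(L^3)$. The assertion for $t\le r_0$ also follows.

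*Derivative.* It remains to show that $(\partial_s-\partial_r)\mathcal G=\mathcal D$. A dot will denote $\partial_s-\partial_r$ at fixed $y$, so that $q=y^2$ is fixed. The exponent defining $U(s,\sqrt r\,y)-ry^4/4$ is
$$X(x,y)-\tfrac12\mathbb EX(x,y)^2+\tfrac s2(x\cdot x^\star)^2+rq\,x\cdot x^\star-\tfrac r4q^2,$$
where $X(x,y)=\sqrt{s/2}\,x^\top Gx+\sqrt r\,y\,x\cdot\eta$. The last three terms have derivative $\frac12(x\cdot x^\star-q)^2-\frac14q^2$.

The covariance of $X$ and its derivative are
$$\mathcal K=\tfrac s2R_{12}^2+r\sqrt{q_1q_2}\,R_{12},\qquad\dot{\mathcal K}=\tfrac12\big(R_{12}-\sqrt{q_1q_2}\big)^2-\tfrac12q_1q_2 .$$
A variation $\delta X$ changes the logarithm of the joint weight $\pi_r(b)\,\nu_b(dx)$ by
$$\delta X-(1-L^{-1})\langle\delta X\rangle_b-L^{-1}\pi_r[\langle\delta X\rangle_b].$$
By Gaussian integration by parts, the first two terms of the exponent therefore contribute
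$$-\tfrac12\,\mathbb E\Big\{(1-L^{-1})\,\pi_r[\langle\dot{\mathcal K}\rangle_b]+L^{-1}\pi_r^{\otimes2}[\langle\dot{\mathcal K}\rangle_{b_1,b_2}]\Big\}.$$
Adding the two contributions gives (4). The bounded support and the quartic decay in $y$ justify the differentiation for $s>0$, as well as continuity at $s=0$. ∎

### B.2 A likelihood-ratio identity

**Lemma B.2.** *For $b,c\ge0$,*
$$\mathbb E\Big[e^{U(s,b)-U(s,c)}\big\langle e^{(c-b)bR_\star}\big\rangle_b\Big]=1. \tag{5}$$
*For $a,a'\in[0,1]$, with the bracket taken at $s=a^2$,*
$$\mathbb E\Big[e^{U(a^2,b)-U(a'^2,b)}\big\langle e^{(a'-a)aR_\star^2/2}\big\rangle_b\Big]=1. \tag{6}$$

*Proof.* Since $w_c=w_b+(c-b)x^\star$, the variable in (5) equals $\mathcal L_{s,b}(Y_s,w_c)/\mathcal L_{s,c}(Y_s,w_c)$. This is a ratio of two positive probability densities, evaluated at a sample from the denominator. Its mean is therefore 1. The same argument in the matrix channel gives (6). ∎

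Let $\Omega_s$ be the event that $|\omega|\le n$ and
$$\log\big\langle e^{(c-b)bR_\star}\big\rangle_b\le U(s,c)-U(s,b)+L\qquad\text{for all }b,c\in[0,6n]. \tag{7}$$
This event does not depend on $r$. When $|\omega|\le n$, both sides of (7) are $n^C$-Lipschitz in $(b,c)$. Markov's inequality applied to (5), with a union bound over a grid of $n^C$ points, shows that $\mathbb P(\Omega_s^c)$ is negligible.

Applying (7) to the pairs $(0,b)$ and $(b,0)$ gives, on $\Omega_s$,
$$\log\big\langle e^{-b^2R_\star}\big\rangle_b\le2L. \tag{8}$$
By the Nishimori identity, it follows that for each fixed $b\le6n$,
$$\mathbb E\big\langle\mathbf 1\{b^2R_{12}<-3L\}\big\rangle_b\quad\text{is negligible.} \tag{9}$$

### B.3 The overlap with the spike

Put $\epsilon=27L/\sqrt r$ and $\kappa=b^4/r$.

**Lemma B.3.** *On $\Omega_s$, every $b\in\mathcal N_r$ satisfies $\kappa\ge4L^2$, $\;n^{-2}\le b\le3n$, and*
$$\big\langle(R_\star-q)^2\big\rangle_b\le C\epsilon^2 .$$
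*Moreover, the mean $\bar x$ of any probability measure $\nu'\le e^L\nu_b$ satisfies $|\bar x\cdot x^\star-q|\le\epsilon$.*

*Proof.* The bound $b\le3n$ comes from (3). Jensen's inequality and (8) give $b^2\,m_b\cdot x^\star\ge-2L$. Then (7) gives $U(s,2b)\ge U(s,b)-3L$, so
$$L^2\ge\Phi(2b)-\Phi(b)\ge-3L-\tfrac{15}4\kappa+A\log2 .$$
Hence $\kappa\ge4L^2$, which also gives $b\ge n^{-2}$.

For $|u|\le1/2$ we have $(1+u)^4\le1+4u+12u^2$. Apply (7) with $c=b(1+u)$, and use $\Phi(c)\le\Phi(b)+L^2$:
$$\log\big\langle e^{ub^2(R_\star-q)}\big\rangle_b\le L+L^2+3\kappa u^2+A\log2 .$$
The choice $u=\pm L/\sqrt\kappa$ is allowed, and it gives
$$\log\big\langle e^{\pm L\sqrt r\,(R_\star-q)}\big\rangle_b\le26L^2 .$$
This implies the second-moment bound. Under $\nu'$ the same inequality holds with right side $27L^2$, and Jensen's inequality gives the last assertion. ∎

### B.4 The overlap between two denoising channels

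The sum rule involves replicas at two different values of $b$. These channels share their noise, so neither is a degraded copy of the other. We compare them through the monotonicity of the posterior mean.

**Lemma B.4.** *Fix $s,r$ and $0<b_1<b_2$. There is an event of probability at most $e^{-L}$ outside which the following holds. If $\Omega_s$ occurs and $b_1,b_2\in\mathcal N_r$, then*
$$\mathcal E(b_1,b_2)\le C\big[\mathcal E(b_1)+\mathcal E(b_2)+(q_1-q_2)^2+\epsilon^2\big].$$

*Proof.* Write $\nu_i,m_i,\Sigma_i$ for the quantities at $b_i$, and let $E=\Omega_s\cap\{b_1,b_2\in\mathcal N_r\}$. We first show that on $E$, outside an event of probability at most $e^{-L}$,
$$|m_1-m_2|^2\le2(|m_1|^2-q_1)+2(|m_2|^2-q_2)+2(q_2-q_1)+12\epsilon. \tag{10}$$

Condition on $(Y_s,w_{b_2})$. Then $\nu_2$ and $m_2$ are fixed, the spike has law $\nu_2$, and $\omega$ is a function of the spike. If the spike equals $x$, then
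$$b_1m_1(x)=\nabla_w\log\mathcal L_{s,b_1}\big(Y_s,\;w_{b_2}-(b_2-b_1)x\big).$$
Since $\log\mathcal L_{s,b_1}$ is convex in $w$,
$$\big(m_1(x)-m_1(x')\big)\cdot(x-x')\le0\qquad\text{for all }x,x'. \tag{11}$$

Let $B$ be the set of spikes for which $E$ holds and (10) fails. Suppose that $\nu_2(B)>e^{-L}$. Then $\nu'=\nu_2(\cdot\mid B)$ satisfies $\nu'\le e^L\nu_2$. Let $\bar x$ be its mean. For every $x\in B$, Lemma B.3 gives
$$x\cdot\bar x\le q_2+\epsilon,\qquad x\cdot m_2\ge q_2-\epsilon,\qquad x\cdot m_1(x)\ge q_1-\epsilon .$$
Integrate these inequalities against $\nu'$, and integrate (11) against $\nu'\otimes\nu'$. We obtain
$$|\bar x|^2\le q_2+\epsilon,\qquad\bar x\cdot m_2\ge q_2-\epsilon,\qquad\bar x\cdot\nu'[m_1]\ge\nu'[x\cdot m_1(x)]\ge q_1-\epsilon .$$
It follows that
$$|\bar x-m_2|^2\le|m_2|^2-q_2+3\epsilon,\qquad\nu'\big[|m_1-\bar x|^2\big]\le\nu'\big[|m_1|^2-q_1\big]+q_2-q_1+3\epsilon .$$
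Since $|m_1-m_2|^2\le2|m_1-\bar x|^2+2|\bar x-m_2|^2$, inequality (10) holds on average under $\nu'$. This contradicts the definition of $B$. Thus $\nu_2(B)\le e^{-L}$, and averaging over the observations proves the claim.

To finish, expand the squares:
$$\mathcal E(b_i)=(|m_i|^2-q_i)^2+\|\Sigma_i\|_F^2+2m_i^\top\Sigma_im_i,$$
$$\mathcal E(b_1,b_2)=(m_1\cdot m_2-\sqrt{q_1q_2})^2+\operatorname{Tr}\Sigma_1\Sigma_2+m_1^\top\Sigma_2m_1+m_2^\top\Sigma_1m_2 .$$
For the first term, use $(\sqrt{q_1}-\sqrt{q_2})^2\le|q_1-q_2|$ in the identity
$$2(m_1\cdot m_2-\sqrt{q_1q_2})=\sum_{i=1,2}(|m_i|^2-q_i)-|m_1-m_2|^2+(\sqrt{q_1}-\sqrt{q_2})^2 .$$
The trace is at most $\|\Sigma_1\|_F\|\Sigma_2\|_F$. For the last two terms, use
$$m_1^\top\Sigma_2m_1\le2m_2^\top\Sigma_2m_2+\|\Sigma_2\|_F^2+|m_1-m_2|^4$$
and its symmetric counterpart. Together these give
$$\mathcal E(b_1,b_2)\le C\big[\mathcal E(b_1)+\mathcal E(b_2)+(q_1-q_2)^2+|m_1-m_2|^4\big],$$
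and (10) bounds the last term. ∎

### B.5 Averaging over the noise level

After averaging over $r$, the random parameter $b$ can be replaced by a deterministic one.

**Lemma B.5.** *On $\Omega_s$, for every $b>0$,*
$$\int_{r_0}^1\pi_r(b)\,\mathbf 1\{b\in\mathcal N_r\}\,dr\le\frac Cb .$$

*Proof.* Put $\tau=\sqrt{\kappa/L}$ and $\alpha=(b^2\,m_b\cdot x^\star+A)/L$. Note that $\alpha$ does not depend on $r$.

Suppose $b\in\mathcal N_r$. By Lemma B.3, $\tau\ge2$ and $A\le7.5\kappa$. For $|u|\le1/\tau$, use (7), Jensen's inequality and $\log(1+u)\ge u-u^2$:
$$\Phi(b(1+u))-\Phi(b)\ge uL(\alpha-\tau^2)-(3\kappa+A)u^2-L\ge uL(\alpha-\tau^2)-12L .$$
In the normalizing integral of $\pi_r$, keep only those $u$ that have the sign of $\alpha-\tau^2$ and satisfy $\frac1{2\tau}\le|u|\le\frac1\tau$. This gives
$$\pi_r(b)\le\frac{C\tau}b\exp\Big(-\frac{|\alpha-\tau^2|}{2\tau}\Big)\le\frac{C\tau}b\exp\Big(-\frac{|\tau-\sqrt{\alpha_+}|}2\Big).$$
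At fixed $b$ we have $|dr|=2r\,d\tau/\tau\le2\,d\tau/\tau$. Integrating over $\tau$ proves the lemma. ∎

At deterministic $b$, averaging over $s$ controls the overlap up to its sign. Set
$$T(s,b)=\big\langle(|R_{12}|-|R_\star|)^2\big\rangle_b .$$

**Lemma B.6.** *For every $b\ge0$, $\;\int_0^1\mathbb E\,T(s,b)\,ds\le CL^3$.*

*Proof.* At $s=a^2$, let $V_a=\sqrt a\,|x^1\cdot x^\star|$ and $V_a'=\sqrt a\,|x^2\cdot x^\star|$. Both lie in $[0,n]$. Exchanging $x^1$ and $x^\star$ by the Nishimori identity gives
$$\int_0^1\mathbb E\,T\,ds=2\int_0^1\mathbb E\big\langle(V_a-V_a')^2\big\rangle\,da=8\iint_{0<\alpha<\beta<n}\mathbb E\,J_{\alpha,\beta}\,d\alpha\,d\beta, \tag{12}$$
where
$$J_{\alpha,\beta}=\int_0^1f_ag_a\,da,\qquad f_a=\langle\mathbf 1\{V_a\le\alpha\}\rangle,\qquad g_a=\langle\mathbf 1\{V_a\ge\beta\}\rangle .$$

Let $a<a'$. Multiply the variable in (6) by the one with $a$ and $a'$ exchanged. The terms in $U$ cancel. By Cauchy–Schwarz, the square root of the product has mean at most 1. Jensen's inequality then gives
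$$\mathbb E\Big[\big\langle e^{(a'-a)V_a^2/4}\big\rangle\big\langle e^{-(a'-a)V_{a'}^2/4}\big\rangle\Big]\le1,\qquad\text{so}\qquad\mathbb E[g_af_{a'}]\le e^{-(a'-a)(\beta^2-\alpha^2)/4}.$$

Put $\delta=8L/(\beta^2-\alpha^2)$ and $J=J_{\alpha,\beta}$. Since $f,g\in[0,1]$,
$$J^2\le2\delta J+2\iint_{a'>a+\delta}g_af_{a'}\,da\,da' .$$
Hence $(\mathbb EJ)^2\le2\delta\,\mathbb EJ+2e^{-2L}$, and so $\mathbb EJ\le\min(1,2\delta)+2e^{-L}$.

Insert this bound in (12). The region $\beta-\alpha\le1/n$ has area at most 1. On the remaining region, $\beta^2-\alpha^2\ge\beta(\beta-\alpha)$, so the integral of $\delta$ is at most $CL\log^2n$. ∎

**Lemma B.7.** *For every $s$, $\;L^{-1}\int_{r_0}^1\mathbb E\,\mathrm{Var}_{\pi_r}(q)\,dr\le C\log n$.*

*Proof.* With $c=\pi_r[b^4]^{1/2}$ we have $|b^2-c|\le|b^4-c^2|/c$. Therefore
$$\partial_r\log\pi_r[b^4]=\frac{\mathrm{Var}_{\pi_r}(b^4)}{4Lr^2\,\pi_r[b^4]}\ge\frac{\mathrm{Var}_{\pi_r}(b^2)}{4Lr^2}=\frac{\mathrm{Var}_{\pi_r}(q)}{4L}.$$
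Integrate in $r$ and use (3). ∎

### B.6 The main theorem for bounded priors

The three overlap terms in (4) have integrands bounded by $n^C(1+b_1^4+b_2^4)$. By (3), restricting them to $\Omega_s$ and to parameters in $\mathcal N_r$ makes a negligible error. On $\Omega_s$ we have $\pi_r\le n^C$ and $\mathcal N_r\subset(0,3n]$. So, by Fubini's theorem, the exceptional events in (9) and in Lemma B.4 also contribute negligibly.

**The pointwise bound.** Only the first term of (4) is positive. Lemma B.3 gives $\mathcal D(s,r)\le CL^2/r$. By Proposition B.1,
$$F(t)\le F_{\rm Q}(t)+CL^3\qquad\text{for every }t\in(0,1]. \tag{13}$$

**The averaged bound.** Lemmas B.3 and B.4 give
$$|\mathcal D(s,r)|\le\frac{CL^2}r+\frac CL\,\mathbb E\,\mathrm{Var}_{\pi_r}(q)+C\,\mathbb E\Big[\mathbf 1_{\Omega_s}\int_{\mathcal N_r}\mathcal E(b)\,\pi_r(b)\,db\Big]. \tag{14}$$
If $b^2R_{12}\ge-3L$, then $\min\{(R_{12})_-,q\}\le\sqrt{3Lq/b^2}=\sqrt{3L/r}$. In that case
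$$|R_{12}-q|=\big||R_{12}|-q\big|+2\min\{(R_{12})_-,q\}\le\big||R_{12}|-|R_\star|\big|+|R_\star-q|+2\sqrt{3L/r}.$$
By (9) and Lemma B.3, inequality (14) thus remains true with $T(s,b)$ in place of $\mathcal E(b)$, after increasing $C$.

Neither $T(s,b)$ nor $\Omega_s$ depends on $r$. Integrate first in $r$, using Lemmas B.5 and B.7, and then in $s$, using Lemma B.6:
$$\int_0^1\!\!\int_{r_0}^1|\mathcal D|\,dr\,ds\le CL^3+C\int_{n^{-2}}^{3n}\frac{db}b\int_0^1\mathbb E\,T(s,b)\,ds\le CL^4 .$$
Proposition B.1 now gives
$$\int_0^1|F(t)-F_{\rm Q}(t)|\,dt\le CL^4. \tag{15}$$

### B.7 Removing the bound on the support

After rescaling, (1) reads $\mathbb Ee^{|x^\star|/\sigma}\le3$ with $\sigma=(\lambda_0\rho^2p)^{1/4}$. Put
$$S=|\eta|^2+|x^\star|^4,\qquad D=1+\mathbb ES^2\le C(p+\sigma)^8,\qquad B=\{|x|\le\sigma(D+2)\}.$$
Then $P(B^c)\le e^{-D}$. Let $P'=P(\cdot\mid B)$. We show that replacing $P$ by $P'$ changes $F$ and $F_{\rm Q}$ by at most $C$, uniformly in $t\le1$.

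For every $x$ and $b$,
$$b\,x\cdot w_b-\frac{b^2}2|x|^2-\frac{b^4}{4t}\le\frac{|w_b|^2}2-\frac{b^4}4\le S .$$
Let $M$ and $M'$ be the maxima of $U(0,b)-b^4/(4t)$ computed with $P$ and with $P'$, for the same $(x^\star,\eta)$. Both lie in $[0,S]$. Splitting the integral over $B$ and $B^c$ gives
$$M'+\log P(B)\le M\le M'+\log2+(S-D)_+ .$$
Here $\mathbb E(S-D)_+\le\mathbb ES^2/D\le1$. Changing the law of $x^\star$ from $P$ to $P'$ changes the mean of any variable in $[0,S]$ by at most $C\sqrt{De^{-D}}\le C$. This settles $F_{\rm Q}$, and also the term $\mathbb E|x^\star|^4$.

Conditioning on $\mathbf 1_B(x^\star)$ changes the mutual information by at most $\log2$. Under each of the two conditional priors, the mutual information is at most a quarter of the fourth moment. So $I$, and with it $F$, also changes by at most $C$.

Finally, apply (13) and (15) to $P'$ with $n=\max\{n_0,4p,\sigma^2(D+2)^2\}$. Since $\log n\le C\ell$ and $I-I_{\rm Q}=F_{\rm Q}-F$, Theorem 1 follows. ∎

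## C Consequences

We return to the original variables $v$ and $\lambda$.

### C.1 Proof of Corollary 2

The first inequality is part of Theorem 1. Both $F$ and $F_{\rm Q}$ are nondecreasing in $\lambda$. Applying (2) on $[0,2\lambda]$ therefore gives
$$\varepsilon\lambda\big[F_{\rm Q}(\lambda)-F((1+\varepsilon)\lambda)\big]\le\int_\lambda^{(1+\varepsilon)\lambda}(F_{\rm Q}-F)\le C\lambda\ell^4 .$$
For the last assertion, use $F'\le\mathbb E|v^\star|^4/(4p)\le C\rho^2p$ and take $\varepsilon=\log^2p/\sqrt p$ for large $p$. ∎

### C.2 The limit formula of Aubin et al.

The hypotheses of [1] are that the coordinates are bounded and that, for $q\in[0,\rho_v]$, the quantity $p^{-1}\mathbb E_\eta\log\mathcal Z(\lambda q)$ concentrates around a convergent mean. We also take $|v^\star|^2/p\to\rho_v$ in probability, which [1] uses implicitly when passing from the free energy to the mutual information.

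Let $\varphi(\beta)=p^{-1}\log\mathcal Z(\beta^2)$. When $|\eta|\le2\sqrt p$ we have $|\varphi'|\le C(1+\beta)$, so the maximizers of $\varphi(\beta)-\beta^4/(4\lambda)$ stay bounded. The hypotheses, Gaussian concentration in $\eta$ and this Lipschitz bound show that $\varphi$ converges uniformly on $[0,\sqrt{\lambda\rho_v}]$, in probability, to the limit of its mean.

For larger $\beta$, write
$$p\,\varphi'(\beta)=\big\langle v\cdot(\beta v^\star+\eta-\beta v)\big\rangle+\beta\,\langle v\rangle\cdot v^\star .$$
By the Nishimori identity, the first term has mean absolute value at most $\mathbb E|v^\star\cdot\eta|=O(\sqrt p)$. The second term is at most $\beta(\langle|v|^2\rangle+|v^\star|^2)/2$. Hence $\mathbb E(\varphi'(\beta)-\beta\rho_v)_+\to0$ uniformly on bounded sets. Since $\beta^3/\lambda\ge\beta\rho_v$ for $\beta\ge\sqrt{\lambda\rho_v}$, these values of $\beta$ raise the maximum by $o(1)$ in probability.

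The maximum lies in $[0,\,|\eta|^2/p+\lambda|v^\star|^4/p^2]$, so it is uniformly integrable. Corollary 2 now gives the formula of [1]:
$$\lim_{p\to\infty}\frac Ip=\inf_{0\le q\le\rho_v}\Big[\frac{(\rho_v-q)^2}{4\Delta}+\lim_{p\to\infty}\frac1p\,I\big(v^\star;v^\star+\sqrt{\Delta/q}\,\eta\big)\Big].$$

### C.3 Mean-squared error: proof of Corollary 3

The I-MMSE relation [15] gives $I'=\frac p4\mathrm{MMSE}$, which is monotone and $O(p)$. The function $F_{\rm Q}$ is convex in $1/\lambda$ and is $O(p)$ on $(0,2\lambda_0]$. By the envelope theorem, $F_{\rm Q}'=\frac p4\mathbb E\hat q^2$ almost everywhere.

Put $e=I-I_{\rm Q}$. The integrand in Corollary 3 is then $4|e'|/p$, and $e'$ has total variation $O(p)$ on $[\lambda_1,\lambda_0]$. On any interval $J$ of length $\delta$,
$$\int_J|e'|\le\delta\,\operatorname{osc}_Je'+\frac4\delta\int_J|e| .$$
Indeed, if $e'$ changes sign on $J$, then $|e'|\le\operatorname{osc}_Je'$. Otherwise $\int_J|e|\ge\frac{\delta^2}4\inf_J|e'|$.

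Sum over a partition into intervals of length $\delta\asymp\log^2p/\sqrt p$ and apply (2). This gives $\int_{\lambda_1}^{\lambda_0}|e'|=O(\sqrt p\log^2p)$. ∎

## D Proof of Proposition 4

In both parts we use that a Kullback–Leibler divergence is at most the logarithm of the second moment of the likelihood ratio.

**(a)** Put $\delta=p^{-1/2}$. Revealing the mixture component gives $I\le\log2+(1-\delta)\lambda p/4$.

For one uniform sign, the denoising mutual information is at least $h/2-\log\cosh h\ge h/2-h^2/2$. Mutual information is concave in the prior. So for $\lambda\le1/4$,
$$\mathbb E\,\mathcal I(\lambda,q)\ge\frac{\lambda p}4(1-q)^2+(1-\delta)\frac{\lambda pq}2-\frac{\lambda^2pq^2}2\ge\frac{\lambda p}4+\lambda p\Big(\frac{q^2}8-\frac{\delta q}2\Big)\ge\frac{\lambda p}4-\frac\lambda2 .$$
Subtracting the two bounds gives the stated gap.

To check the hypotheses of [1], let $f(v^\star)=p^{-1}\mathbb E_\eta\log\mathcal Z(h)$. Let $f_0$ be the same quantity for the uniform prior, which depends neither on $v^\star$ nor on $p$. Then $f\ge f_0+p^{-1}\log(1-\delta)$ everywhere. The average of $f$ over uniform $v^\star$ is at most $f_0$, by nonnegativity of relative entropy. Since $f$ is bounded, the atom contributes $O(\delta)$. Thus $\mathbb E|f-f_0|=O(p^{-1/2})$, which gives both convergence and concentration at the rate required in [1].

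**(b)** Put $\gamma=\Delta-1\in[p^{-1/6},1]$. For independent uniform $v,v'$,
$$F\le\log\mathbb Ee^{\lambda(v\cdot v')^2/(2p)}\le-\tfrac12\log(1-\lambda)=\tfrac12\log(1+1/\gamma).$$

Take $h=1/(\gamma\sqrt p)$. In law, $\log\mathcal Z(h)=\sum_i[\log\cosh(h+\sqrt h\,\eta_i)-h/2]$. The inequality $\log\cosh y\ge y^2/2-y^4/12$ gives
$$\log\mathcal Z(h)-\frac{ph^2}{4\lambda}\ge\frac1\gamma\Big(\frac{\sum_i(\eta_i^2-1)}{2\sqrt p}-\frac14\Big)+\mathcal R,$$
where
$$\mathcal R=h^{3/2}\sum_i\eta_i-\frac{h^2}{12}\sum_i\big[(\eta_i+\sqrt h)^4-3\big],\qquad\mathbb E|\mathcal R|\le C\big(h^{3/2}\sqrt p+ph^3\big)\le C .$$
The maximum defining $F_{\rm Q}$ is also nonnegative. Taking positive parts and applying the central limit theorem gives $F_{\rm Q}\ge c/\gamma-C$. After adjusting the constants,
$$I-I_{\rm Q}=F_{\rm Q}-F\ge c/\gamma-C .$$
The two consequences follow by integrating over $\gamma$ and by taking $\gamma=p^{-1/6}$. ∎
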